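# An Elementary Proof of the Fast Rate for Learning from Samples and Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each Gaussian or Laplace sample carries a label saying whether its likelihood exceeds a threshold. Jourdan and Flammarion (2026) proved that every parameter accepting the good samples is then within $\widetilde{\mathcal O}(1/n)$ of the truth. Their proof combines two PAC bounds with family-specific estimates of the classification error. We give a self-contained one-page proof that needs neither ingredient. It keeps only the samples in a thin shell and takes a union bound over the vertices of one polytope. A single argument covers both families in every dimension, loses nothing in the constants, and improves the factor $d\ln(n/d)$ to $d$. The same argument handles an unknown threshold, and a separate short one handles exponential distributions.

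## 1 Introduction

A deterministic quality label rules out every parameter that would have labeled the sample differently. Jourdan and Flammarion (2026), henceforth JF, showed that such constraints improve the estimation rate from $n^{-1/2}$ to nearly $n^{-1}$. Their main theorem, the first of their Section 3, establishes this for Gaussian and Laplace location families, using only the good samples.

Their proof treats each parameter as a classifier.

- For multivariate Gaussians, it applies a uniform PAC bound (Hanneke, 2016, Theorem 11) with the VC dimension of Euclidean balls. Classification error is then converted into parameter error through the volume of a difference of balls and a monotonicity property of radial convolutions.
- In dimension one, it applies a bound for monotone compression rules (Hanneke, 2016, Theorem 3), followed by one conversion for each family.

We show that the parameter error can be bounded directly.

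**Gaussian Example.** Let the samples be standard normal in $\mathbb R^d$, and call them good inside the ball of radius $c$. A good sample in direction $U$, within distance $s$ of the boundary, prevents the center from moving more than $s$ along $-U$. Among order $d$ random directions, every unit vector finds one with which its inner product is at least of order $1/\sqrt d$. So order $d$ samples in a shell of width $s$ fix the center up to an error of order $s\sqrt d$. A width proportional to $1/n$ is enough to collect them.

### 1.1 Contributions

1. We prove the main theorem of JF with their explicit constants or better ones, and without the logarithm in $n$ (Theorem 1). Beyond elementary probability, we use only the volume of the unit ball and the description of the vertices of a polytope. The whole proof is in Appendices B.1 and B.2.
2. We recover their two other theorems on rates for specific families, in a few lines each: exponential distributions (Theorem 3) and unknown thresholds (Theorem 4).

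JF also state abstract versions of their argument, in which finite VC dimension and the error conversion are hypotheses. We bypass these statements and do not reprove them. We do not revisit their minimax lower bound.

### 1.2 Related Work

**Constraint-based Estimation.** The model and the estimators are due to JF, and we know of no other proof of their theorem. For pairwise preferences, Jourdan, Yüce and Flammarion (2025) enclose the feasible set in a linearized one. We also replace each constraint by a half-space.

**Intersections of Random Balls.** Our feasible set is an intersection of equal balls with random centers. Richey and Sarkar (2020) find the scaling limit of such sets for uniform centers in fixed dimension. They observe that well-spread centers in a boundary shell confine the intersection (their Fact 4.2). They use a partition of the shell into an unspecified number $K(d)$ of cells, whereas we need order $d$ points to suffice.

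**Covering the Sphere.** Powell and Whitehouse (2014) bound the error of consistent reconstruction from linear measurements by covering the sphere with random caps. This is the closest precedent for our strategy. Our Lemma 2 is a covering estimate of a known type: compare their Lemma 4.3, which they derive from a theorem of Bürgisser, Cucker and Lotz (2010).

**Counting Vertices.** We prove Lemma 2 by a union bound over the $d$-tuples that can define a vertex. This device is classical in computational geometry (Clarkson and Shor, 1989) and in sample compression (Floyd and Warmuth, 1995). Alonso-Gutiérrez (2007, Lemma 3.1) uses its polar form for symmetric convex hulls of random unit vectors. Our contribution is to show that this count, applied inside a shell, replaces the whole PAC analysis.

## 2 Problem statement

**Parameter Estimation.** We observe i.i.d. samples $X_1,\dots,X_n$ with density $p_{\theta^\star}$ on $\mathbb R^d$. We consider two location families.

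- In $\mathcal F_{\mathcal N,\Sigma}$, $p_\theta$ is the density of $\mathcal N(\Sigma\theta,\Sigma)$, where $\Sigma$ is known and positive definite. The norm is $\|\theta\|=\sqrt{\theta^\top\Sigma\theta}$.
- In $\mathcal F_{\mathrm{Lap},b}$, we have $d=1$ and $p_\theta(x)=e^{-|x-\theta|/b}/(2b)$, where $b$ is known. The norm is $\|\theta\|=|\theta|$.

We write $|\cdot|$ for the Euclidean norm and $\kappa_d=\pi^{d/2}/\Gamma(1+d/2)$ for the volume of the unit ball, so $\kappa_0=1$.

**Quality Feedback.** Fix a threshold $\eta$ and let $r_\theta=\ln p_\theta+\eta$. Each sample has the label $Z_i=\operatorname{sign}r_{\theta^\star}(X_i)$. It is *good* if $Z_i=1$ and *bad* if $Z_i=-1$. The positive-only and full feasible sets are
$$
\mathcal C_n^+=\{\theta : r_\theta(X_i)\ge0\text{ for all good }X_i\},\qquad
\mathcal C_n=\{\theta : Z_ir_\theta(X_i)\ge 0\text{ for all }i\}.
$$
Thus $\theta^\star\in\mathcal C_n\subseteq\mathcal C_n^+$.

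**Standard Form.** The following notation treats both families at once. As in JF, we assume $\eta>\eta_0$.

| | $\mathcal F_{\mathcal N,\Sigma}$ | $\mathcal F_{\mathrm{Lap},b}$ |
|---|---|---|
| $Y_i$ | $\Sigma^{-1/2}X_i-\Sigma^{1/2}\theta^\star$ | $X_i-\theta^\star$ |
| $v$ | $\Sigma^{1/2}(\theta-\theta^\star)$ | $\theta-\theta^\star$ |
| $g(r)$ | $(2\pi)^{-d/2}e^{-r^2/2}$ | $e^{-r/b}/(2b)$ |
| $\eta_0$ | $\frac12\ln((2\pi)^d\det\Sigma)$ | $\ln(2b)$ |
| $c$ | $\sqrt{2(\eta-\eta_0)}$ | $b(\eta-\eta_0)$ |

Then $\|\theta-\theta^\star\|=|v|$. We use only two properties of the model.

- The $Y_i$ have density $g(|y|)$, with $g$ decreasing. In particular, the directions $U_i=Y_i/|Y_i|$ are i.i.d., uniform on the unit sphere, and independent of the radii $|Y_i|$. For $d=1$ the sphere is $\{\pm1\}$.
- The reward $r_\theta(X_i)$ is a strictly decreasing function of $|Y_i-v|$ that vanishes at $c$. In particular, $X_i$ is good if $|Y_i|<c$ and bad if $|Y_i|>c$.

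**Outline.** Section 3 treats a known threshold and Section 4 an unknown one. The appendices contain the proofs.

## 3 Estimators for deterministic qualities

### 3.1 Positive-only Identifiability

Define
$$
\alpha=\tfrac12\sqrt d\,\kappa_d\,c^{d-1}g(c)\qquad\text{and}\qquad \epsilon=2c/\sqrt d .
$$
Theorem 1 bounds the error of every estimator with values in $\mathcal C_n^+$.

**Theorem 1.** *Consider $\mathcal F_{\mathcal N,\Sigma}$ or $\mathcal F_{\mathrm{Lap},b}$ with known $\eta>\eta_0$. Let $\delta\in(0,1)$ and $\Lambda=16\,(d\ln 11+\ln(1/\delta))$. For all $\theta^\star\in\mathbb R^d$ and all $n\ge\Lambda/(\alpha\epsilon)$, with probability at least $1-\delta$,*
$$
\sup_{\theta\in\mathcal C_n^+}\|\theta-\theta^\star\|\le\frac{\Lambda}{n\alpha}.
$$

**Comparison with JF.** Their bounds, for $d=1$ and for general $d$ respectively, are
$$
\frac{42+16\ln(3/\delta)}{n\,\alpha_{\rm JF}}
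\qquad\text{and}\qquad
\frac{\mathcal O(d\ln(n/d)+\ln(1/\delta))}{n\,\alpha_{\rm JF}} .
$$
They hold beyond a sample size of order $\ln(1/\delta)/(\alpha_{\rm JF}\epsilon_{\rm JF})$ as $\delta\to0$. Theorem 1 implies both, for the explicit constants $\alpha_{\rm JF},\epsilon_{\rm JF}$ of their proof and on the whole range of $n$ that it covers. Appendix B.4 checks this.

**Proof Intuition.** The radius of a sample decides how tight its constraint is, and the direction decides which displacements it blocks. The two are independent, so keeping only the tight constraints leaves the directions uniform. It remains to see that these directions block every displacement.

**Lemma 2.** *Let $S=\{y: r_1<|y|<r_2\}$ and $q=\mathbb P(Y_1\in S)$. With probability at least $1-11^de^{-nq/8}$, for every unit vector $u$ there is an index $i$ such that*
$$
Y_i\in S\qquad\text{and}\qquad\langle U_i,u\rangle>\frac1{2\sqrt d}.
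$$

No $\ln n$ appears because the union bound involves only the samples in $S$. For the shell that we choose, their expected number stays bounded as $n$ grows.

### 3.2 Finite Ambiguity

For exponential distributions, $p_\theta(x)=\theta e^{-\theta x}$ with $\theta>0$ and $x\geq0$. Hence
$$
r_\theta(x)=\theta\,(f(\theta)-x),\qquad\text{where } f(\theta)=(\eta+\ln\theta)/\theta .
$$
The only critical point of $f$ is $e^{1-\eta}$, where $f$ reaches its maximum $x_0=e^{\eta-1}$. Since $f$ is not injective, JF use a minimizer $\widehat\theta_n$ of $L_n(\theta)=-\sum_i\ln p_\theta(X_i)$ over $\mathcal C_n$.

**Theorem 3.** *Let $\theta^\star\in(e^{-\eta},\infty)\setminus\{e^{1-\eta}\}$. Let $I\subset(0,\infty)\setminus\{e^{1-\eta}\}$ be a compact interval with $\theta^\star$ in its interior, and set $\alpha_\star=p_{\theta^\star}(x_0)\min_I|f'|>0$. There is a constant $C=C(\theta^\star,\eta,I)$ such that, for all $\delta\in(0,1)$ and all $n\ge C\ln(4/\delta)$, with probability at least $1-\delta$,*
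$$
|\widehat\theta_n-\theta^\star|\le\frac{\ln(4/\delta)}{n\alpha_\star}.
$$

Because $L_n$ is convex, two likelihood comparisons place $\widehat\theta_n$ in $I$. One sample on each side of the quality boundary then gives the rate.

## 4 Threshold-free estimators

We return to the two location families. When $\eta$ is unknown, JF use the set
$$
\mathcal C_n^{\rm all}=\{\theta: p_\theta(X_i)\ge p_\theta(X_j)\text{ for all good }X_i\text{ and all bad }X_j\}.
$$
Applying Lemma 2 on both sides of the boundary controls this set as well. Let $\alpha'=\alpha\,g\big(c+\frac c{2d}\big)/g(c)$.

**Theorem 4.** *Consider $\mathcal F_{\mathcal N,\Sigma}$ or $\mathcal F_{\mathrm{Lap},b}$ with unknown $\eta>\eta_0$. Let $\delta\in(0,1)$ and $\Lambda'=K(d\ln11+\ln(2/\delta))$, where $K=8$ if $d=1$ and $K=16$ otherwise. For all $\theta^\star\in\mathbb R^d$ and all $n\ge2\Lambda'/(\alpha'\epsilon)$, with probability at least $1-\delta$,*
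$$
\sup_{\theta\in\mathcal C_n^{\rm all}}\|\theta-\theta^\star\|\le\frac{\Lambda'}{n\alpha'}.
$$

The dependence among the pairwise constraints plays no role, since Lemma 2 concerns individual samples.

## 5 Conclusion

For Gaussian and Laplace families, the fast rate follows from the spread of the sample directions in one thin shell. The proofs of Theorems 1 and 4 apply unchanged to any location family whose density is a positive, continuous, strictly decreasing function of the distance to the center. They rely on this symmetry, which the PAC approach does not need. They remove the logarithmic gap between the upper and lower bounds of JF, but leave the gap of order $\sqrt d$.

## A Outline

- Appendices B.1 and B.2 prove Theorem 1 and Lemma 2. They use nothing that comes after them.
- Appendix B.3 proves Theorem 3, and Appendix B.4 compares our constants with those of JF.
- Appendix C proves Theorem 4 and compares its constants.

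Throughout, $R=2\sqrt d$.

## B Proofs of Section 3

### B.1 Proof of Theorem 1

Let $t=\Lambda/(n\alpha)$ and $s=t/R$. By assumption $t\le\epsilon$, so $s\le c/d$. The density is at least $g(c)$ on the shell $S=\{c-s<|y|<c\}$. Since $(1-x)^d\le e^{-dx}\le1-dx/2$ for $0\le x\le 1/d$,
$$
\mathbb P(Y_1\in S)\ \ge\ g(c)\,\kappa_d\big(c^d-(c-s)^d\big)\ \ge\ \tfrac12\, g(c)\,\kappa_d\,d\,c^{d-1}s\ =\ \frac{\alpha t}2. \tag{1}
$$
So the conclusion of Lemma 2 holds for $S$ with probability at least $1-11^de^{-n\alpha t/16}=1-\delta$.

On this event, take any $\theta\in\mathcal C_n^+$ with $v\ne0$. Let $i$ be an index given by the lemma for $u=-v/|v|$. The sample $X_i$ is good, so
$$
c\ \ge\ |Y_i-v|\ \ge\ \langle U_i,Y_i-v\rangle\ =\ |Y_i|+|v|\,\langle U_i,u\rangle\ >\ c-s+\frac{|v|}R .
$$
Hence $\|\theta-\theta^\star\|=|v|<Rs=t$. $\square$

### B.2 Proof of Lemma 2

**One Direction.** The ratio $w_d=\kappa_d/\kappa_{d-1}=\int_{-1}^1(1-x^2)^{(d-1)/2}\,dx$ decreases with $d$. Thus $w_d^2\ge w_dw_{d+1}=2\pi/(d+1)\ge4/d$ for $d\ge2$. Since also $w_1=2$,
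$$
\kappa_{d-1}\le\tfrac12\sqrt d\,\kappa_d\qquad\text{for all }d\ge1. \tag{2}
$$

Write a uniform direction as $U=W/|W|$, with $W$ uniform in the unit ball, and fix a unit vector $u$. The part of the ball where $0\le\langle\cdot,u\rangle\le1/R$ lies in a cylinder of volume $\kappa_{d-1}/R$, which is at most $\kappa_d/4$ by (2). Therefore
$$
\mathbb P\big(\langle U,u\rangle>1/R\big)\ \ge\ \mathbb P\big(\langle W,u\rangle>1/R\big)\ \ge\ \tfrac12-\tfrac14=\tfrac14. \tag{3}
$$

**All Directions.** Condition on the radii. The number $m$ of samples in $S$ is then fixed. Their directions, relabeled $U_1,\dots,U_m$, are i.i.d. and uniform. Consider the polytope
$$
P=\{x\in[-R,R]^d:\ \langle U_i,x\rangle\le1\text{ for all }i\le m\},
$$
which is defined by $m+2d$ linear inequalities.

If the conclusion of the lemma fails for some $u$, then $Ru\in P$. As $P$ is the convex hull of its vertices, some vertex then has norm at least $R$. Every vertex is the unique point at which some $d$ of the defining inequalities are equalities.

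Fix a set $J$ of $d$ inequalities, and condition on the directions that appear in $J$. Suppose that the corresponding equalities have a unique solution $x_J$, and that $|x_J|\ge R$. At least $m-d$ directions remain. By (3), applied to $x_J/|x_J|$, each of them independently satisfies $\langle U_i,x_J\rangle\le1$ with probability at most $3/4$. So $x_J\in P$ with probability at most $(3/4)^{m-d}$. This bound is trivially valid when $m<d$.

The binomial theorem gives $\binom Nd6^{-d}\le(7/6)^N$. Summing over $J$, the probability of failure given the radii is at most
$$
\binom{m+2d}{d}\Big(\frac34\Big)^{m-d}\ \le\ 6^d\Big(\frac76\Big)^{m+2d}\Big(\frac34\Big)^{m-d}\ =\ \Big(\frac{98}9\Big)^d\Big(\frac78\Big)^m\ \le\ 11^d\Big(\frac78\Big)^m .
$$
Finally, $m$ is binomial with parameters $(n,q)$, so $\mathbb E[(7/8)^m]=(1-q/8)^n\le e^{-nq/8}$. $\square$

### B.3 Proof of Theorem 3

We start from the classical bound of Chernoff (1952). Markov's inequality, applied to $\prod_i\sqrt{p_\theta(X_i)/p_{\theta^\star}(X_i)}$, gives
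$$
\mathbb P\big(L_n(\theta)\le L_n(\theta^\star)\big)\le\Big(\int\sqrt{p_\theta\, p_{\theta^\star}}\Big)^n=\Big(\frac{2\sqrt{\theta\theta^\star}}{\theta+\theta^\star}\Big)^n .
$$
For $C$ large enough, this is at most $\delta/4$ at each endpoint of $I$. Outside these two events, convexity gives $L_n>L_n(\theta^\star)$ on the complement of $I$. Since $\theta^\star\in\mathcal C_n$, it follows that $\widehat\theta_n\in I$.

Let $x^\star=f(\theta^\star)\in(0,x_0)$ and $s=\ln(4/\delta)/(n\,p_{\theta^\star}(x_0))$. For $C$ large enough, the intervals $(x^\star-s,x^\star)$ and $(x^\star,x^\star+s)$ lie in $[0,x_0]$. Each then has mass at least $s\,p_{\theta^\star}(x_0)$, so it contains no sample with probability at most $\delta/4$.

A sample in the first interval is good, which forces $f(\widehat\theta_n)>x^\star-s$. A sample in the second is bad, which forces $f(\widehat\theta_n)<x^\star+s$. Hence, with probability at least $1-\delta$, the mean value theorem on $I$ gives
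$$
|\widehat\theta_n-\theta^\star|\le \frac{s}{\min_I|f'|}=\frac{\ln(4/\delta)}{n\alpha_\star}.\qquad\square
$$

### B.4 Comparison of Constants

The constants of JF are taken from their Appendix C.5.

**Theorem 1, Case $d=1$.** Here $\alpha=g(c)$ and $\epsilon=2c$.

- For the Laplace family, these equal $e^{-\eta}$ and $2b(\eta-\eta_0)$, which are $\alpha_{\rm JF}$ and $\epsilon_{\rm JF}$.
- For the Gaussian family with variance $\sigma^2$, JF measure the error by $|\theta-\theta^\star|=\|\theta-\theta^\star\|/\sigma$. Our constants become $\sigma\alpha=\sigma^2e^{-\eta}$ and $\epsilon/\sigma=2c/\sigma$, which are again theirs.

Since $16\ln11<42$, we have $\Lambda<42+16\ln(3/\delta)$. So our error bound and our minimal sample size are both smaller than theirs.

**Theorem 1, Case $d\ge2$.** By (2),
$$
\alpha_{\rm JF}=\Big(1-\frac1{16d^2}\Big)^{(d-1)/2}\kappa_{d-1}c^{d-1}g(c)\le\alpha
\qquad\text{and}\qquad\epsilon_{\rm JF}=\frac c{2d}\le\epsilon .
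$$
Moreover, $\alpha\epsilon=\kappa_dc^dg(c)\le\mathbb P(|Y_1|<c)\le1$. Our condition on $n$ therefore implies $n\ge11d$, and
$$
\frac\Lambda{n\alpha}\le\frac{16\,(d\ln(n/d)+\ln(1/\delta))}{n\,\alpha_{\rm JF}} .
$$
With their VC bound $d+1$, the sample size required in their Appendix C.1 is at least
$$
\frac{\max\{128\ln(6/\delta),\,32d\ln11\}}{\alpha_{\rm JF}\epsilon_{\rm JF}}\ \ge\ \frac{\Lambda}{\alpha\epsilon}.
$$

**Theorem 3.** Take $I=[(1-\varepsilon_{\star,\eta})\theta^\star,(1+\varepsilon_{\star,\eta})\theta^\star]$, where $\varepsilon_{\star,\eta}$ is their constant. This interval avoids $e^{1-\eta}$. The function $|f'|$ decreases to the left of $e^{1-\eta}$. To the right of that point, it first increases and then decreases. So $\min_I|f'|$ is one of the endpoint values in the minimum that defines their $m_{\star,\eta}$. Their constant $\alpha_{\star,\eta}\le p_{\theta^\star}(x_0)\,m_{\star,\eta}$ is thus at most $\alpha_\star$, and their numerator $42+16\ln(6/\delta)$ exceeds ours.

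## C Proofs of Section 4

### C.1 Proof of Theorem 4

Let $t=\Lambda'/(n\alpha')\le\epsilon/2$ and $s=t/R\le c/(2d)$. The outer shell $\{c<|y|<c+s\}$ has mass at least $g(c+s)\,\kappa_d\,d\,c^{d-1}s\ge\alpha't$. The inner shell $\{c-s<|y|<c\}$ has mass at least $\alpha t/2$ by (1), and at least $2s\,g(c)=\alpha t$ when $d=1$. Both masses are thus at least $8\alpha't/K$. So the conclusion of Lemma 2 holds for both shells with probability at least $1-2\cdot11^de^{-n\alpha't/K}=1-\delta$.

On this event, take any $\theta\in\mathcal C_n^{\rm all}$ with $v\ne0$. Choose $Y_i$ in the inner shell with $\langle U_i,-v\rangle>|v|/R$, and $Y_j$ in the outer shell with $\langle U_j,v\rangle>|v|/R$. Then $X_i$ is good and $X_j$ is bad, so $|Y_i-v|^2\le|Y_j-v|^2$. Expanding the squares gives
$$
|Y_j|^2-|Y_i|^2\ \ge\ 2\langle Y_j-Y_i,v\rangle\ >\ \frac{2|v|}R\,\big(|Y_j|+|Y_i|\big).
$$
Dividing by $|Y_j|+|Y_i|$, we get $2|v|/R<|Y_j|-|Y_i|<2s$. Hence $|v|<t$. $\square$

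### C.2 Comparison of Constants

The constants of JF are taken from their Appendix D.2.

**Case $d=1$.** In the norm $\|\cdot\|$, their constants are $\alpha^{\rm all}_{\rm JF}=2g(3c/2)=2\alpha'$ and $\epsilon^{\rm all}_{\rm JF}=c=\epsilon/2$. Their bound is therefore $(42+8\ln(3/\delta))/(n\alpha')$. Ours is $8\ln(22/\delta)/(n\alpha')$, which is smaller.

**Case $d\ge2$.** We have $g(c+\frac c{2d})\ge g(c)\,e^{-5c^2/(8d)}$. Together with (2), this gives
$$
\alpha^{\rm all}_{\rm JF}\le2\kappa_{d-1}c^{d-1}g(c)\,e^{-5c^2/(8d)}\le2\alpha'
\qquad\text{and}\qquad
\epsilon^{\rm all}_{\rm JF}=\frac c{4d}\le\frac\epsilon8 .
$$
So Theorem 4 implies their multivariate bound, with $d$ in place of $d\ln(n/d)$.
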